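# The sharp worst-case rate of the Fletcher–Reeves PCG method with exact line search for strongly monotone gradient equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the preconditioned conjugate gradient (PCG) recurrence applied directly to $F(x)=Ax+g(x)=0$, with the Fletcher–Reeves coefficient, exact line search and no restarts. Here $A$ is symmetric positive definite, $F$ is the gradient of a function $f$ that is $\mu$-strongly convex and $L$-smooth in the $A$-norm, and $g$ need not be differentiable. Let $s=\sqrt{L/\mu}>1$. For every symmetric positive definite preconditioner, the error in $f$ after $k$ steps is $O(k^{-1/(s-1)})$. This order is attained with the preconditioner $A$ in every dimension $n\geqslant k+2$. Thus the dimension-free worst-case number of steps is exponential in $\sqrt{L/\mu}$, even for a fixed small tolerance. Linear convergence can already fail in the plane, for every $s>1$. On smooth convex functions with a bounded initial level set, the dimension-free worst-case error has exact order $1/\log k$.

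*Keywords:* PCG method, Fletcher–Reeves method, nonlinear equations, worst-case convergence rate.

## 1. Introduction

Chen and Yamamoto [3] solved the system

$$F(x)=Ax+g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

with $A$ symmetric positive definite and $g$ possibly nondifferentiable, by a quasi-Newton iteration. They treated the linear equation of each step by the PCG method and compared several fixed preconditioners $M$. For $M=A$ they obtained a condition number bounded independently of the mesh size.

In that scheme the PCG recurrence starts afresh at each outer step. We ask what happens if the outer iteration is removed and the recurrence is applied to $F$ itself. We assume that $F=\nabla f$ and that, for some $0<\mu<L$,

$$\mu\|x-y\|_A^2\leqslant (F(x)-F(y),x-y)\leqslant L\|x-y\|_A^2,\qquad x,y\in\mathbb R^n, \tag{1.2}$$

where $\|x\|_A^2=(Ax,x)$. This covers the five-point discretization of a semilinear elliptic equation whose nonlinearity depends on position and on $u$, with a Lipschitz constant in $u$ below the first discrete eigenvalue. For $A=I$, (1.2) defines the usual class of smooth strongly convex functions.

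Let $M$ be symmetric positive definite. Put $r_k=F(x_k)$, $q_k=M^{-1}r_k$ and $p_0=-q_0$. The iteration is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad (r_{k+1},p_k)=0,\qquad p_{k+1}=-q_{k+1}+\frac{(r_{k+1},q_{k+1})}{(r_k,q_k)}\,p_k, \tag{1.3}$$

where the middle equation determines $\alpha_k$. It stops if $r_k=0$, and we then regard the sequence as constant. This is the method of Fletcher and Reeves [7] with exact line search. With this line search it coincides with the Dai–Yuan method [5]. Preconditioned nonlinear conjugate gradients were applied to elliptic problems in [4]. We write $x^*$ for the solution and

$$e_k=f(x_k)-f(x^*),\qquad s=\sqrt{L/\mu},\qquad \gamma=\frac{s-1}{s+1},\qquad \kappa=\kappa(M^{-1}A),$$

where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues.

Global convergence of (1.3) goes back to Zoutendijk [13], and Al-Baali [1] extended it to inexact line searches. Powell [11] showed that on a plane quadratic a bad search direction remains bad, so that the linear rate can be arbitrarily poor when the first direction is not that of steepest descent. Nemirovsky and Yudin [9] pointed out that nonlinear conjugate gradient methods do not attain the optimal complexity; see also Karimi and Vavasis [8].

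The closest work is that of Das Gupta, Freund, Sun and Taylor [6]. They proved a nonasymptotic bound for (1.3) on the class (1.2), with a reduction factor per step that tends to $1$. They also gave examples on which the method does no better than steepest descent. We know of no earlier result that decides whether (1.3) converges linearly on this class.

We show that it does not, and we determine the worst-case rate. For $M=A$ and $k\geqslant1$,

$$c(s)\,(k+1)^{-1/(s-1)}\leqslant\sup\frac{e_k}{e_0}\leqslant\left(\frac{30s^2}{(s-1)k}\right)^{1/(s-1)}. \tag{1.4}$$

The supremum is over all dimensions, all problems satisfying (1.2) and all starting points. The constant $c(s)$ is positive, and it is absolute for $s\geqslant2$. Hence reducing the error by a factor $\epsilon$ takes of the order of $\epsilon^{-(s-1)}$ steps in the worst case, whereas steepest descent takes $O(s^2\log(1/\epsilon))$. The upper bound holds for every $M$ if $k$ is replaced by $k/\kappa$.

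Section 2 constructs the slowly convergent iterations. Section 3 proves the upper bound and estimates the number of steps, including the convex case $\mu=0$. Section 4 applies the upper bound to the Dirichlet problem of [3].

## 2. Construction of slowly convergent iterations

Put $w_k=-p_k/(r_k,q_k)$ and $w_{-1}=0$. Then (1.3) becomes

$$w_k=w_{k-1}+\frac{q_k}{(r_k,q_k)},\qquad x_k-x_{k+1}\in\mathbb Rw_k,\qquad (r_{k+1},w_k)=0. \tag{2.1}$$

A convex function $h$ with $\Lambda$-Lipschitz gradient satisfies

$$h(y)-h(x)-(\nabla h(x),y-x)\geqslant\frac1{2\Lambda}\|\nabla h(y)-\nabla h(x)\|^2$$

(see [10, Theorem 2.1.5]). Apply this in the $A$-norm to $h=f-\frac12\mu\|\cdot\|_A^2$, with $\Lambda=L-\mu$. After completing a square, the inequality reads

$$f(y)-f(x)-(F(x),y-x)\geqslant\frac{(F(y)-F(x),y-x)}{s+1}+\frac{\|F(y)-F(x)-\sqrt{\mu L}\,A(y-x)\|_{A^{-1}}^2}{2(L-\mu)}. \tag{2.2}$$

Until Corollary 4 we take $A=M=I$, $\mu=1/s$ and $L=s$, and we work in a real Hilbert space $H$. The functions satisfying (1.2) then form a class $\mathcal F_s(H)$.

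We prescribe the iterates first and find the function afterwards. The extension step in the following lemma is the interpolation theorem of Taylor, Hendrickx and Glineur [12]; see [2] for Hilbert spaces. We include its short proof.

**Lemma 1.** *Let $x_k,r_k,w_k\in H$, $k\geqslant0$, satisfy* (2.1) *with $q_k=r_k\neq0$. Let $\psi_k$ be real numbers, and suppose that $x_k$, $r_k$ and $\psi_k$ tend to zero. Put*

$$E_{jk}=\psi_j-\psi_k+\tfrac12\{(r_j,x_k)-(r_k,x_j)\}.$$

*Suppose that for each pair $j<k$ there is $\delta\in[0,\frac12\gamma]$ with*

$$\|(x_j-x_k)-(r_j-r_k)\|\leqslant\delta\|r_j-r_k\|,\qquad |E_{jk}|\leqslant\tfrac12(\gamma-2\delta)\|r_j-r_k\|^2. \tag{2.3}$$

*Then there is $f\in\mathcal F_s(H)$, with $x^*=0$, for which* (1.3) *generates $\{x_k\}$ and $e_k=\frac12(x_k,r_k)+\psi_k$.*

**Proof.** Put $f_k=\frac12(x_k,r_k)+\psi_k$. For any $j\ne k$, write $X=x_j-x_k$ and $Y=r_j-r_k$. Then

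$$f_j-f_k-(r_k,X)=E_{jk}+\tfrac12(X,Y),\qquad E_{kj}=-E_{jk}.$$

Hence the data satisfy (2.2), in both orders, provided that

$$|E_{jk}|\leqslant\frac\gamma2(X,Y)-\frac{1-\gamma^2}{8\gamma}\|X-Y\|^2.$$

By the first part of (2.3), the right-hand side is at least $\frac12(\gamma-\delta-\frac14\delta)\|Y\|^2$. So the inequality follows from the second part.

Put $h_j=f_j-\frac12\mu\|x_j\|^2$, $G_j=r_j-\mu x_j$ and

$$h^*(p)=\sup_j\Big\{(p,x_j)-h_j+\frac{\|p-G_j\|^2}{2(L-\mu)}\Big\}.$$

The data are bounded, so $h^*$ is finite and continuous. It is $(L-\mu)^{-1}$-strongly convex, so its conjugate $h$ is convex with $(L-\mu)$-Lipschitz gradient.

Inequality (2.2) for the data says that at $p=G_k$ the supremum is attained for $j=k$. Therefore $x_k\in\partial h^*(G_k)$, which gives $\nabla h(x_k)=G_k$ and $h(x_k)=h_k$. Thus $f=h+\frac12\mu\|\cdot\|^2$ belongs to $\mathcal F_s(H)$ and has value $f_k$ and gradient $r_k$ at $x_k$.

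By continuity, $f(0)=0$ and $\nabla f(0)=0$. The line search has a unique solution, so (2.1) shows inductively that (1.3) generates $\{x_k\}$. □

Our first example deforms the plane spiral of Powell [11], so that the angle between the search direction and the negative gradient increases slowly to $\frac12\pi$.

**Theorem 2.** *For every $s>1$ there are $f\in\mathcal F_s(\mathbb R^2)$ and $x_0$ such that*

$$\lim_{k\to\infty}\frac{\log e_k}{\log k}=1-\frac{15}{\gamma}.$$

*In particular, the convergence is not R-linear.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Starting from $t_0=0$ and $r_0=1$, define

$$\phi_k=\operatorname{arccot}t_k,\qquad \delta_k=\frac{\gamma}{30}\sin\phi_k,\qquad t_{k+1}=t_k+\delta_k,$$

$$d_k=\frac{r_k}{1+\mathrm it_k},\qquad r_{k+1}=\mathrm it_{k+1}d_k,\qquad w_k=\frac1{\bar d_k},\qquad x_k=(1+\mathrm i\delta_k)r_k,\qquad\psi_k=0.$$

We have

$$\frac{r_k}{|r_k|^2}=\frac{w_k}{1-\mathrm it_k},\qquad w_{k-1}=\frac{-\mathrm it_kw_k}{1-\mathrm it_k},\qquad x_k-x_{k+1}=(1-\delta_kt_k+\delta_{k+1}t_{k+1})d_k,$$

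and $r_{k+1}\perp d_k$. So (2.1) holds. The argument of $r_{k+1}/r_k$ is $\phi_k$. Since $t_{k+1}^2-t_k^2\leqslant\frac12$,

$$\frac{|r_{k+1}|^2}{|r_k|^2}=1-\big(1-(t_{k+1}^2-t_k^2)\big)\sin^2\phi_k\leqslant1-\tfrac12\sin^2\phi_k. \tag{2.4}$$

We claim that

$$|r_j-r_k|\geqslant\tfrac15|r_j|\sin\phi_j,\qquad j<k.$$

If $k-j\leqslant2/\sin\phi_j$, the angle from $r_j$ to $r_k$ lies in $[\phi_j,\pi]$, and the claim follows. Otherwise, consider the first $\lceil2/\sin\phi_j\rceil$ indices $l\geqslant j$. They satisfy

$$\sin^{-2}\phi_l\leqslant\sin^{-2}\phi_j+\tfrac12(l-j)\leqslant2\sin^{-2}\phi_j.$$

By (2.4), $|r_k|\leqslant|r_j|\exp(-\frac14\sin\phi_j)$, and the claim follows again.

Both $\delta_k$ and $|r_k|$ decrease. Therefore

$$|\delta_jr_j-\delta_kr_k|\leqslant2\delta_j|r_j|\leqslant\tfrac13\gamma|r_j-r_k|,$$

$$|E_{jk}|=\tfrac12(\delta_j+\delta_k)|\operatorname{Im}(r_k\bar r_j)|\leqslant\delta_j|r_j||r_j-r_k|\leqslant\tfrac16\gamma|r_j-r_k|^2.$$

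This is (2.3) with $\delta=\frac13\gamma$.

Finally, $t_{k+1}^2-t_k^2\to\gamma/15$, so $\sin^2\phi_k\sim15/(\gamma k)$. By (2.4), $\log|r_k|^2/\log k\to1-15/\gamma$. Lemma 1 applies and gives $e_k=\frac12|r_k|^2$. □

To reach the sharp exponent we shall keep $r_k$ close to $x_k$, but raise $f(x_k)$ to nearly $\frac12(1+\gamma)\|x_k\|^2$. The turns of a plane spiral lie too close together for this. We therefore let the plane of rotation drift into new dimensions.

**Theorem 3.** *For every $s>1$ there are a separable Hilbert space $H$, a function $f\in\mathcal F_s(H)$, a point $x_0$ and a constant $c(s)>0$ such that*

$$e_k\geqslant c(s)(k+1)^{-1/(s-1)}e_0,\qquad k\geqslant0. \tag{2.5}$$

*For $s\geqslant2$, $c(s)$ may be taken to be an absolute constant $c_*$. Moreover, $x^*=0$, $\|x_k\|\leqslant2$ and $\frac14\leqslant e_0\leqslant2$.*

**Proof.** Let $H$ be the complex space $L^2(-1,1)$, regarded as a real Hilbert space with

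$$(u,v)=\operatorname{Re}\langle u\bar v\rangle,\qquad\langle u\rangle=\tfrac12\int_{-1}^1u(\xi)\,d\xi.$$

Products, quotients and $|\cdot|$ are pointwise in $\xi$. We write $\operatorname{sinc}t=(\sin t)/t$. In Steps 1–6, the letter $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on $\varepsilon$, which is a sufficiently small absolute constant.

*Step 1. Parameters.* Let $a=\frac1{20}$ and $K=(\varepsilon\gamma)^{-2}$. For $0<\phi\leqslant\frac12\pi$, put

$$\theta=\frac{\gamma}{1+K\phi^a/\varepsilon},\qquad\eta=\gamma-\theta,\qquad\tau=\frac{2\theta}{1+\theta},\qquad\omega=\varepsilon\gamma\phi^a.$$

Since $\eta\geqslant\gamma\phi^a/(1+\phi^a)$, we have

$$K\theta\phi^a=\varepsilon\eta,\qquad\omega\leqslant3\varepsilon\eta,\qquad\phi\,\theta'=-\frac{a\theta\eta}{\gamma},\qquad1-\tau\geqslant\tfrac12(1-\theta)\geqslant\tfrac12\eta. \tag{2.6}$$

Next, put

$$\nu=\cos\phi\,\operatorname{sinc}(\omega\phi),\qquad\sigma=\sqrt{1-\nu^2},\qquad\rho=\nu\exp\big(\mathrm i\phi(1+\omega\xi)\big),\qquad b=\frac{1-\bar\rho}{\sigma}.$$

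Then

$$\operatorname{Re}\langle\rho\rangle=|\rho|^2=\nu^2,\qquad\|b\|=1,\qquad\sigma\geqslant\sin\phi\geqslant2\phi/\pi. \tag{2.7}$$

Let $S^l$ denote the class of functions $u(\phi,\xi)$ such that $|(\phi\partial_\phi)^ju|\leqslant C_j\phi^l$ for all $j\geqslant0$, with $C_j$ independent of $\xi$, $\varepsilon$ and $\gamma$. Define $\theta S^l$ in the same way, with the bound $C_j\theta\phi^l$. By (2.6), $\theta$ and $\tau$ belong to $\theta S^0$.

Regarded as functions of independent variables $(\phi,\omega,\xi)$, both $\sigma/\phi$ and $b$ are smooth up to $\phi=0$. At $\omega=0$ they equal $\operatorname{sinc}\phi$ and $\mathrm i\exp(-\mathrm i\phi)$, respectively. Hence

$$|b|=1+O(\omega),\qquad\text{and}\qquad b-\mathrm i,\quad b^{-1}+\mathrm i,\quad\sigma/\phi-1,\quad\phi/\sigma-1\in S^a. \tag{2.8}$$

Put $\phi^+=(\phi^{-2}+\tau)^{-1/2}$ and $\Delta u=u(\phi^+,\xi)-u(\phi,\xi)$. The function

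$$\lambda=\log(\phi/\phi^+)=\tfrac12\log(1+\tau\phi^2)$$

belongs to $\theta S^2$ and lies between $\theta\phi^2/C$ and $\theta\phi^2$. The formula

$$\Delta u=-\lambda\int_0^1(\phi\partial_\phi u)\big(\phi\exp(-t\lambda),\xi\big)\,dt$$

therefore gives

$$\Delta S^l\subset\theta S^{l+2}. \tag{2.9}$$

Let $\phi_0=\frac12\pi$ and $\phi_{k+1}=\phi_k^+$. A subscript $k$ on any of these functions means evaluation at $\phi_k$. The sequences $\theta_k$ and $\tau_k$ increase. The sequences $\phi_k$, $\eta_k$ and $\theta_k\phi_k^a$ decrease. Also $\tau_0\leqslant\phi_{k+1}^{-2}-\phi_k^{-2}<1$. Integrating the formula for $\phi\theta'$ in (2.6) gives

$$\theta_k^2\eta_k\phi_k^2/C\leqslant\theta_{k+1}-\theta_k=\eta_k-\eta_{k+1}\leqslant a\theta_k\eta_k\phi_k^2. \tag{2.10}$$

*Step 2. Residuals and directions.* Define

$$d_0=1,\qquad d_{k+1}=\rho_{k+1}d_k,\qquad w_k=\frac{d_k}{|d_k|^2},\qquad y_k=\frac{d_k}{\sigma_k},\qquad r_k=b_ky_k.$$

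The modulus $|d_k|$ is positive and independent of $\xi$. By (2.7),

$$R_k:=|y_k|=\|r_k\|,\qquad R_0=1.$$

We have $r_k/\|r_k\|^2=(1-\bar\rho_k)w_k$ and $\bar\rho_kw_k=w_{k-1}$. The latter also holds for $k=0$, because $\rho_0=0$. Furthermore,

$$(r_{k+1},d_k)=|d_k|^2\sigma_{k+1}^{-2}\operatorname{Re}\langle\rho_{k+1}-\nu_{k+1}^2\rangle=0.$$

So the first and third relations of (2.1) hold.

*Step 3. Iterates.* By (2.8), $(1-\rho)^{-1}=(\sigma\bar b)^{-1}$ differs from $\mathrm i/\phi$ by an element of $S^{a-1}$. Put

$$u^{(0)}=1,\qquad u^{(l+1)}=\Delta\Big(\frac{\rho\,u^{(l)}}{1-\rho}\Big).$$

By (2.9), $u^{(l)}\in\theta S^l$ for $l\geqslant1$. Since $\Delta(1/\phi)=\frac12\tau\phi+O(\theta\phi^3)$,

$$u^{(1)}=\Delta\big((1-\rho)^{-1}\big)=\tfrac12\mathrm i\tau\phi+O(\theta\phi^{1+a}).$$

Define

$$x_k=\frac{d_k}{1-\rho_k}\sum_{l=0}^3u_k^{(l)}+\sum_{j\geqslant k}u_j^{(4)}d_j. \tag{2.11}$$

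For $j>k$,

$$\phi_j^2|d_j|\leqslant C(1-\nu_j)|d_{j-1}|=C(|d_{j-1}|-|d_j|),$$

and $\theta_j\phi_j^2$ decreases. Hence the series in (2.11) converges uniformly, and its sum is $O(\theta_k\phi_k^2|d_k|)=O(\theta_k\phi_k^3R_k)$.

For $v=u^{(l)}/(1-\rho)$ we have

$$v_kd_k-v_{k+1}d_{k+1}=(u_k^{(l)}-u_k^{(l+1)})d_k.$$

Summing over $l=0,\dots,3$ gives $x_k-x_{k+1}=d_k$. This completes (2.1).

Since $d_k/(1-\rho_k)=r_k/|b_k|^2$, we can write $x_k=z_kr_k$ with

$$z_k=|b_k|^{-2}\big(1+u_k^{(1)}+u_k^{(2)}+u_k^{(3)}\big)+O(\theta_k\phi_k^3).$$

From (2.6), (2.8) and (2.9) we obtain

$$z_k=1+O(\varepsilon\eta_k),\qquad\operatorname{Im}z_k=\tfrac12\tau_k\phi_k+O(\theta_k\phi_k^{1+a}), \tag{2.12}$$

$$|z_{k+1}-z_k|+|b_{k+1}-b_k|\leqslant C\theta_k\phi_k^{2+a}. \tag{2.13}$$

*Step 4. Function values.* We have $\sigma^{-2}-\phi^{-2}\in S^{a-2}$ and $\Delta(\phi^{-2})=\tau$. Therefore

$$\frac{R_{k+1}^2}{R_k^2}=\sigma_k^2(\sigma_{k+1}^{-2}-1)=1-\sigma_k^2\big(1-\tau_k+O(\theta_k\phi_k^a)\big). \tag{2.14}$$

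By (2.6), the $O$-term is at most $\frac12(1-\tau_k)$ in modulus when $\varepsilon$ is small. With (2.7), this gives

$$1-\frac{R_{k+1}^2}{R_k^2}\geqslant\tfrac15(1-\tau_k)\phi_k^2\geqslant\tfrac1{10}\eta_k\phi_k^2. \tag{2.15}$$

Since $1-\tau_k\geqslant1/s$ and $\sum\phi_k^2=\infty$, the sequence $R_k$ decreases to zero.

Put $\psi_k=\frac12\theta_kR_k^2$. By (2.10) and (2.15), $\psi_k$ decreases, because $a<\frac1{10}$. By (2.10) and (2.14),

$$\psi_k\phi_k^2(1-\tau_k-a\eta_k-C\phi_k^a)\leqslant\psi_k-\psi_{k+1}\leqslant\psi_k\phi_k^2(1+C\phi_k^a). \tag{2.16}$$

We always have $\max(1-\tau_k,\theta_k^2)\geqslant\frac14$. So (2.10) and (2.15) also yield

$$R_k\eta_k\phi_k^2\leqslant C(R_k\eta_k-R_{k+1}\eta_{k+1}). \tag{2.17}$$

*Step 5. Separation.* Fix $j<k$. In this step and the next, $\phi,\theta,\eta,\tau,\omega,R$ without a subscript denote their values at the index $j$. Put

$$m=k-j,\qquad\chi=\min(1,m\phi^2),\qquad D=\|y_j-y_k\|.$$

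We claim that

$$\chi R^2\leqslant(1+CK\phi^a)D^2,\qquad\text{and}\qquad\phi R^2\leqslant CK\phi^aD^2\quad\text{if }m\phi>1. \tag{2.18}$$

We have $y_k\bar y_j=R_jR_k\exp(\mathrm i(\Theta+\xi\Sigma))$, where

$$\Theta=\sum_{l=j+1}^k\phi_l,\qquad\Sigma=\sum_{l=j+1}^k\omega_l\phi_l.$$

The number $D$ is at least the distance from $y_j$ to the line $\mathbb Ry_k$. Hence

$$D^2\geqslant R^2(1-\cos^2\Theta\,\operatorname{sinc}^2\Sigma).$$

Suppose that $m\phi\leqslant1$. Since $\phi_l^{-2}\leqslant\phi^{-2}+m$ for $l\leqslant k$,

$$m\phi(1+\phi)^{-1/2}\leqslant\Theta\leqslant m\phi\leqslant1.$$

It follows that $\sin^2\Theta\geqslant m\phi^2/(1+C\phi)$. For $m=1$ this is Taylor's formula, and for $m\geqslant2$ it follows from $\sin^2\Theta\geqslant0.7\,\Theta^2$. So (2.18) holds in this case.

Suppose that $m\phi>1$. Then $\chi\geqslant\frac12\phi$. The first $\min(m,\lceil\phi^{-2}\rceil)$ terms of $\Sigma$ have $\phi_l\geqslant\phi/C$, so $\Sigma\geqslant\varepsilon\gamma\phi^{a-1}\chi/C$. Using $(1-\operatorname{sinc}^2\Sigma)^{-1}\leqslant1+C\Sigma^{-2}$, we get

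$$R^2\leqslant(1+CK\phi^{2-2a}\chi^{-2})D^2.$$

Multiplication by $\chi$ or by $\phi$ proves (2.18), since $1-2a\geqslant a$.

*Step 6. Verification of* (2.3). By (2.13) and the monotonicity of $R_l$,

$$R_k(|z_j-z_k|+|b_j-b_k|)\leqslant C\sum_{l=j}^{k-1}R_l\theta_l\phi_l^{2+a}\leqslant C\theta\phi^a\chi R. \tag{2.19}$$

For the last inequality, recall that $\theta_l\phi_l^a=\varepsilon\eta_l/K$. The sum is at most $m$ times its first term, and by (2.17) it is also at most $C\theta\phi^aR$. By (2.6) and (2.18), the right-hand side of (2.19) is at most $C\varepsilon\eta D$.

Now use the identities

$$r_j-r_k=b_j(y_j-y_k)+(b_j-b_k)y_k,$$

$$(x_j-x_k)-(r_j-r_k)=(z_j-1)(r_j-r_k)+(z_j-z_k)r_k.$$

With (2.6), (2.8), (2.12) and (2.19), they give

$$D\leqslant(1+C\varepsilon\eta)\|r_j-r_k\|,\qquad\|(x_j-x_k)-(r_j-r_k)\|\leqslant C\varepsilon\eta\|r_j-r_k\|. \tag{2.20}$$

Next, $(r_j,x_k)-(r_k,x_j)=\operatorname{Re}\langle(z_k-\bar z_j)r_k\bar r_j\rangle$. Hence, by (2.19),

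$$E_{jk}=\psi_j-\psi_k-J+O(\theta\phi^a\chi R^2),\qquad J=\big\langle\operatorname{Im}z_j\,\operatorname{Im}(r_k\bar r_j)\big\rangle. \tag{2.21}$$

By (2.16) and $\psi_k>0$,

$$0\leqslant\psi_j-\psi_k\leqslant\tfrac12\theta\chi R^2(1+C\phi^a). \tag{2.22}$$

If $m\phi>1$, then $|J|\leqslant C\theta\phi R^2$ by (2.12). Thus (2.6) and (2.18) give

$$|E_{jk}|\leqslant\tfrac12(\theta+C\varepsilon\eta)D^2.$$

If $m\phi\leqslant1$, then $\chi=m\phi^2\leqslant\phi$. For $j\leqslant l\leqslant k$, the ratios $\phi_l/\phi$, $R_l/R$ and $\psi_l/\psi_j$ are $1+O(\phi)$, and $\tau_l=\tau+O(\phi)$. So (2.16) gives

$$\psi_j-\psi_k\geqslant\tfrac12\theta\chi R^2(1-\tau-a\eta-C\phi^a).$$

Also $b_k\bar b_j=|b_j|^2+O(m\phi^2)$ and $\Theta+\xi\Sigma=m\phi(1+O(\phi^a))$. Therefore $\operatorname{Im}(r_k\bar r_j)=R^2(\sin m\phi+O(m\phi^{1+a}))$, and (2.12) gives

$$J=\tfrac12\tau R^2\phi\sin m\phi+O(\theta\phi^a\chi R^2),\qquad0\leqslant\phi\sin m\phi\leqslant\chi.$$

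Our choice of $\tau$ satisfies $\theta(1-\tau)-\tau=-\theta$. Inserting these bounds and (2.22) into (2.21), we obtain

$$|E_{jk}|\leqslant\tfrac12\theta(1+a\eta+C\phi^a)\chi R^2.$$

In both cases, (2.6), (2.18) and (2.20) now give

$$|E_{jk}|\leqslant\tfrac12(\theta+a\eta+C\varepsilon\eta)\|r_j-r_k\|^2.$$

Since $\gamma=\theta+\eta$ and $a<1$, this and (2.20) imply (2.3), with $\delta=C\varepsilon\eta$, once $\varepsilon$ is small enough.

Lemma 1 supplies $f$. We may assume that $|z_k-1|\leqslant\frac12$. Then $\|x_k\|\leqslant2$ and

$$\tfrac14R_k^2\leqslant e_k\leqslant2R_k^2. \tag{2.23}$$

*Step 7. The rate.* From now on $\varepsilon$ is fixed, and constants may depend on a positive lower bound for $\gamma$. Put

$$\tau_\infty=\frac{2\gamma}{1+\gamma}=1-\frac1s.$$

We have $\phi_k^{-2}\geqslant\tau_0k$ and $0\leqslant\tau_\infty-\tau_k\leqslant2\eta_k=O(\phi_k^a)$. Hence

$$\tau_k=\tau_\infty+O(k^{-a/2}),\qquad\phi_k^{-2}=\tau_\infty k+O(k^{1-a/2}).$$

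Since $(1-\tau_\infty)/\tau_\infty=1/(s-1)$, formula (2.14) becomes

$$\frac{R_{k+1}^2}{R_k^2}=1-\frac1{(s-1)k}+O(k^{-1-a/2}),\qquad k\geqslant1.$$

For every $k\geqslant0$, this ratio equals $\nu_{k+1}^2\sigma_k^2/\sigma_{k+1}^2$ and is at least $(\cos^2\phi_1)/C>0$. Taking the product and using (2.23) proves (2.5). If $s\geqslant2$, then $\gamma\geqslant\frac13$, so all the constants are absolute. □

**Corollary 4.** *Let $A$ be any symmetric positive definite matrix of order $n$, let $M=A$, and let $0<\mu<L$.*

(i) *If $n\geqslant2$, there are a gradient mapping $g$ satisfying* (1.2) *and a point $x_0$ for which the conclusion of Theorem 2 holds.*

(ii) *If $n\geqslant k+2$, there are such $g$ and $x_0$ for which* (2.5) *holds at the steps $0,\dots,k$.*

**Proof.** For (ii), restrict the function of Theorem 3 to the span of $x_0,r_0,\dots,r_k$. This space contains the minimizer and the iterates and residuals up to step $k$, so these are unchanged.

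In both cases, add $\frac12\|\cdot\|^2$ in the remaining coordinates, multiply the function by $\sqrt{\mu L}$, and substitute $A^{1/2}x$ for its argument. The first two operations do not change the iterates. The last transforms the iteration with $M=I$ into that with $M=A$. Finally put $g(x)=\nabla f(x)-Ax$. □

## 3. Estimates of the error and the number of iterations

Let $\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of $M^{-1}A$. The proof below pairs $x_k-x^*$ with a weighted sum of gradients, an idea used by Nemirovsky and Yudin [9] (see also [8, Lemma 1]). Here the sum is the search direction itself.

**Theorem 5.** *Suppose that $F=\nabla f$ satisfies* (1.2) *and that $M$ is symmetric positive definite. For $k\geqslant1$, put $y=\sqrt{(s-1)k/\kappa}\,/(2s)$. Then the iteration* (1.3) *satisfies*

$$e_k\leqslant e_0\exp\left(-\frac2{s-1}\Big\{\log(1+y)-\frac y{1+y}\Big\}\right)\leqslant\left(\frac{30s^2\kappa}{(s-1)k}\right)^{1/(s-1)}e_0. \tag{3.1}$$

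**Proof.** We may assume that $r_0,\dots,r_k$ are nonzero. Put $W_j=\|w_j\|_M^2$ and write $x_j-x_{j+1}=\ell_jw_j$. By (2.1),

$$(r_j,w_j)=1,\qquad W_j-W_{j-1}=\frac1{(r_j,q_j)}. \tag{3.2}$$

Apply (2.2), without its last term, to the pairs $(x,y)=(x_j,x^*)$ and $(x_{j+1},x_j)$. This gives

$$(r_j,x_j-x^*)\geqslant\frac{s+1}{s}e_j,\qquad\ell_j\leqslant(s+1)(e_j-e_{j+1}). \tag{3.3}$$

Define

$$U_j=\sum_{l\leqslant j}e_l(W_l-W_{l-1}),\qquad V_j=\sum_{l<j}W_l(e_l-e_{l+1}),\qquad P_j=e_jW_j=U_j-V_j.$$

By (2.1) and (3.3),

$$(x_j-x^*,Mw_j)=\sum_{l\leqslant j}\frac{(x_l-x^*,r_l)}{(r_l,q_l)}-\sum_{l<j}\ell_lW_l\geqslant\frac{s+1}{s}(U_j-sV_j).$$

Strong convexity gives $e_j\geqslant\frac12\mu\lambda_1\|x_j-x^*\|_M^2$. So the left-hand side is at most $B\sqrt{P_j}$, where $B^2=2/(\mu\lambda_1)$. Consequently

$$P_j\leqslant(s-1)V_j+B\sqrt{P_j},\qquad\text{and hence}\qquad\sqrt{P_j}\leqslant\sqrt{(s-1)V_j}+B.$$

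It follows that

$$\log\frac{e_j}{e_{j+1}}\geqslant\frac{e_j-e_{j+1}}{e_j}=\frac{V_{j+1}-V_j}{P_j}\geqslant\int_{V_j}^{V_{j+1}}\frac{dV}{(\sqrt{(s-1)V}+B)^2}.$$

Sum over $j<k$ and substitute $t=\sqrt{(s-1)V}/B$. We obtain

$$\log\frac{e_0}{e_k}\geqslant\frac2{s-1}\int_0^{\sqrt{(s-1)V_k}/B}\frac{t\,dt}{(1+t)^2}. \tag{3.4}$$

By (1.2) and (3.2), $f(x_j-tw_j)\leqslant f(x_j)-t+\frac12L\lambda_nW_jt^2$. Minimizing over $t$ gives

$$W_j(e_j-e_{j+1})\geqslant\frac1{2L\lambda_n}. \tag{3.5}$$

Thus $V_k\geqslant k/(2L\lambda_n)$, and the upper limit in (3.4) is at least $y$. This proves the first inequality in (3.1). The second follows from $\log(1+y)-y/(1+y)\geqslant\log y-1$ and $4\exp(2)<30$. □

Let $\mathcal E_k(s)$ be the supremum of $e_k/e_0$ over all $n$, all problems (1.2) with $L/\mu=s^2$ and all $x_0\neq x^*$, with $M=A$. For $0<\epsilon<1$, let $\mathcal K(s,\epsilon)$ be the least $k$ with $\mathcal E_k(s)\leqslant\epsilon$.

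**Corollary 6.** *For every $s>1$, the quantity $\mathcal E_k(s)$ satisfies* (1.4)*, and*

$$\Big(\frac{c(s)}{\epsilon}\Big)^{s-1}-1\leqslant\mathcal K(s,\epsilon)\leqslant\Big\lceil\frac{30s^2}{s-1}\,\epsilon^{-(s-1)}\Big\rceil.$$

*For $s\geqslant2$ and $k\geqslant1$ we have*

$$c_*(k+1)^{-1/(s-1)}\leqslant\mathcal E_k(s)\leqslant120\,k^{-1/(s-1)},\qquad\mathcal K(s,\tfrac12c_*)\geqslant2^{s-1}-1.$$

**Proof.** Combine Corollary 4(ii) with Theorem 5 for $\kappa=1$. For $s\geqslant2$, use $(30s^2/(s-1))^{1/(s-1)}\leqslant120$. □

Since $c_*$ does not depend on $s$, we can also treat the case $\mu=0$. The upper bound in the next result is a quantitative form of Zoutendijk's argument [13]. The lower bound shows that this argument gives the right order.

**Corollary 7.** *Let $M=I$ and $k\geqslant1$. Consider convex functions $f$ with $L$-Lipschitz gradient in the Euclidean norm, such that $\{x:f(x)\leqslant f(x_0)\}$ lies in the ball of radius $R$ about a minimizer $x^*$. The supremum of $e_k$ over all such problems, in all dimensions, satisfies*

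$$\frac{c'LR^2}{\log(k+1)}\leqslant\sup e_k\leqslant\frac{2LR^2}{\log(k+1)},$$

*where $c'>0$ is an absolute constant.*

**Proof.** Relations (3.2) and (3.5), the latter with $\lambda_n=1$, do not use strong convexity. They hold for any choice of line minimizer. Convexity gives $e_j\leqslant R\|r_j\|$, so $W_j\leqslant(j+1)R^2/e_j^2$. As long as $e_{j+1}>0$, we therefore have

$$\frac1{e_{j+1}}-\frac1{e_j}\geqslant\frac{e_j-e_{j+1}}{e_j^2}\geqslant\frac1{2LR^2(j+1)}.$$

Summation proves the upper bound.

For the lower bound, take $s=1+\log(k+2)>2$ in Theorem 3. Restrict $f$ to a finite-dimensional space as in Corollary 4, and add $\frac12s\max(0,\|x\|-2)^2$. The first $k$ steps are unchanged, since $\|x_j\|\leqslant2$.

The new function is convex with $2s$-Lipschitz gradient. Since $e_0\leqslant2$, its initial level set lies in the ball of radius $4$. Thus $LR^2=32s$, while (2.5) gives $e_k\geqslant\frac14c_*\exp(-1)$. Rescaling gives the assertion for arbitrary $L$ and $R$. □

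**Remark 8.** Under (1.2) with $M=A$, the argument of Corollary 7 gives $e_{k+1}\leqslant(1-s^{-2}/(k+1))e_k$, that is, the exponent $\mu/L$. Theorem 5 replaces this by the sharp exponent $1/(\sqrt{L/\mu}-1)$. If the recurrence is restarted after every step, then (3.5) and $(r_k,q_k)\geqslant2\mu\lambda_1e_k$ give $e_{k+1}\leqslant(1-1/(\kappa s^2))e_k$. The loss of linear convergence in Section 2 is therefore caused by retaining the old search directions indefinitely.

## 4. An example

**Example 9.** Consider the Dirichlet problem

$$-\Delta u-\lambda|u|=v\quad\text{in }(0,1)^2,$$

with given $v$, given boundary values and $\lambda>0$. The case $\lambda=1$ is the equation of [3, Example 7].

The five-point formula with mesh size $h$, multiplied by $h^2$, gives (1.1) with $g_i(x)=-\lambda h^2|x_i|-b_i$. This mapping is the gradient of $-\frac12\lambda h^2\sum_ix_i|x_i|-(b,x)$. The smallest eigenvalue of $A$ is $8\sin^2\frac12\pi h$. If it exceeds $\lambda h^2$, then (1.2) holds with

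$$s^2=\frac{8\sin^2\frac12\pi h+\lambda h^2}{8\sin^2\frac12\pi h-\lambda h^2}.$$

This is the bound in [3, Theorem 3] for the condition number of the inner linear systems when $M=A$. For $\lambda<2\pi^2$ it tends to $(2\pi^2+\lambda)/(2\pi^2-\lambda)$ as $h\to0$.

By Theorem 5, the same number gives a convergence exponent for the direct iteration (1.3) with every symmetric positive definite preconditioner. The choice of preconditioner enters the estimate only through $k/\kappa$. Table 1 lists the limiting values, calculated from the formula.

Table 1
Guaranteed exponent $1/(s-1)$ as $h\to0$

| $\lambda$ | 1 | 5 | 10 | 15 | 19 |
|---|---|---|---|---|---|
| $s^2$ | 1.107 | 1.678 | 3.054 | 7.330 | 52.41 |
| $1/(s-1)$ | 19.2 | 3.38 | 1.34 | 0.586 | 0.160 |

**Remark 10.** The exponent $1/(s-1)$ is sharp for the class (1.2), even when $A$ is a five-point matrix of sufficiently large order and $M=A$. The mappings $g$ constructed in Section 2 are not required to act componentwise, however, and we do not claim that Table 1 is sharp for the particular nonlinearity $|u|$. The exact rate for componentwise nonlinearities and the exact exponent in a fixed dimension remain open. For a fixed $n\geqslant2$ and $M=A$, Corollary 4(i) and Theorem 5 place the latter between $1/(s-1)$ and $15/\gamma-1$.
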